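# Noisy Group Composition: The Price of an Immediate Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a recurrent network that multiplies group elements also repair its own mistakes? Marchetti et al. (2026) showed that a noiseless recurrent network with quadratic activation composes $k$ elements of a finite group at a width independent of $k$. We make its neurons noisy and determine the asymptotically optimal loss over all widths and weights, for every finite group. Although the recurrence is nonlinear, the optimum is attained by a network that corrects nothing. With Poisson neurons, beating the trivial predictor takes order $k^2$ spikes. When spikes are costly, optimal networks discard the singular directions of the encoding's Fourier coefficients abruptly. Irreducible representations then disappear in the reverse of the order in which two-layer networks are predicted to learn them on long sequences. In contrast, bounded noise can be corrected indefinitely if the answer may come one step late, or if the activation is cubic. We also characterize the input alphabets on which neither change is needed.

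## 1 Introduction

Long computations need error correction. An animal that integrates its movements, or a model that tracks a permutation, reuses each intermediate result, so a disturbance that is not removed stays in every later answer. When there are finitely many valid states, there is a standard remedy: use a nonlinearity to push the state back toward the nearest valid one.

We ask whether this remedy is available in the *sequential group composition* task of Marchetti et al. (2026). A network reads elements of a finite group $G$ and reports their product:

$$
(g_1,\dots,g_k)\longmapsto \gamma_k:=g_1\cdots g_k .
$$

Those authors solve the task with a recurrent neural network (RNN) whose activation is $\sigma(z)=z^2$. Each neuron produces a state–input product, which performs the composition, and further terms, which their construction cancels. The cancelled terms can realize any quadratic function of the state, so it is natural to try to use them for error correction.

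We show that this fails at every width, and we compute the resulting loss. The answer depends on the same Fourier statistics that govern learning in two-layer networks.

**Our contributions.**

1. **The optimal loss (Sections 4.1–4.2).** We give a formula for the limiting optimal loss of a noisy quadratic RNN. It determines which parts of the encoding an optimal network retains.
2. **Limits of width and depth (Section 4.3).** With relative noise $\epsilon$, retaining every irreducible representation (irrep) requires width of order at least $\epsilon^2k\sum_\rho n_\rho^3$, where $n_\rho$ is the dimension of $\rho$. Quadratic networks of depth $\log_2k$ also need order $k^2$ spikes.
3. **When correction is possible (Section 5).** One step of latency makes a quadratic RNN self-correcting, at constant-factor cost in width. Without latency, we give a necessary and sufficient condition on the input alphabet.

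## 2 Related Work

Our question connects three subjects: group composition, error control in recurrent models, and computation with noisy components.

**Group composition.** The task, the orbit-based encodings and the architectures are due to Marchetti et al. (2026). So is the separation of a neuron into an interaction term and an extraneous remainder. The network attaining our bound is a version of their Fourier construction with tuned gains. He et al. (2026) analyze training for $k=2$. Kunin et al. (2026) develop the recurrent construction into a model of path integration and study its noiseless width. Our lower bounds do not assume that neurons are aligned to irreps.

**Error control in recurrent models.** Sigmoidal recurrent networks can implement automata stably (Omlin & Giles, 1996). The closest result to ours is by Chung et al. (2026). They prove that an exact tracker whose recurrence is *affine* in the state cannot contract errors along state-separating directions. They also note that state dependence permits correction without guaranteeing it. With one-hot inputs, quadratic RNNs include all affine recurrences, and their Jacobians can depend on the state. We prove an obstruction for this larger class, allow inexact trackers, and find the sharp constant.

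**Noisy components.** Burak & Fiete (2012) bound diffusion in continuous attractor networks of Poisson neurons. Mo (2026) and Qian & Pehlevan (2026) study trade-offs between activity and robustness in recurrent memory. Our state space is finite, so discrete attractors are candidates and must be ruled out. Our lower bound resembles the signal-decay arguments of Evans & Schulman (1999), with linear decodability in place of mutual information. Our correcting networks combine the restoring polynomial of von Neumann (1956) with look-ahead pipelining (Parhi & Messerschmitt, 1989).

## 3 A Sequence Task with Noise

### 3.1 Encodings and Their Modes

Fix a mean-centered $x\in\mathbb R^G$ and encode $g$ by the vector $x_g[u]=x[gu]$. As in Marchetti et al. (2026), we assume that each Fourier coefficient $\widehat x[\rho]=\sum_g\rho(g)^\dagger x[g]$ is invertible or zero. Set $C_\rho=1$ if the unitary irrep $\rho$ can be realized by real matrices, and $C_\rho=2$ otherwise.

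Let $\mathcal V$ be the space of real mean-zero functions on $G$, with inner product $\langle\phi,\psi\rangle=\mathbb E_g\,\phi(g)\psi(g)$. The group acts orthogonally by $(\tau_u\phi)(g)=\phi(gu)$. An operator is *equivariant* if it commutes with every $\tau_u$. One such operator is

$$
\Pi\phi=\sum_{u\in G}\langle\tau_ux,\phi\rangle\,\tau_ux .
$$

**Definition 3.1.** Split the eigenspaces of $\Pi$ into orthogonal real irreducible subspaces, giving $\mathcal V=\bigoplus_jV_j$. We call the $V_j$ *modes*.

A mode belonging to $\rho$ has dimension $d_j=C_\rho n_\rho$. On it, $\Pi$ equals $s_j^2/|G|$ for a singular value $s_j$ of $\widehat x[\rho]$ (Appendix A). We write

$$
P_j=\frac{d_js_j^2}{|G|},\qquad \Delta=\sum_jd_j^2=\sum_{\rho\ne\rho_{\rm triv}}C_\rho n_\rho^3 .
$$

The powers $P_j$ sum to the squared Euclidean norm $\|x\|^2$.

### 3.2 The Noisy Recurrent Network

A *quadratic RNN* of width $H$ starts from a state $h_1\in\mathbb R^H$, which may be any function of $g_1$. For $t\ge2$, it computes

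$$
r_t=\sigma(W_{\rm mix}h_{t-1}+W_{\rm drive}x_{g_t}+w_{\rm bias}),\qquad h_t=r_t+\xi_t,\qquad f_t=W_{\rm out}h_t+w_{\rm out},
$$

with $\sigma(z)=z^2$ applied elementwise. For $\xi_t=0$, this includes the RNN of Marchetti et al. (2026). The tokens are uniform, each independent of everything before it. The loss is $\mathcal L=\frac12\mathbb E\|f_k-x_{\gamma_k}\|^2$.

**Assumptions on the noise.**

- Given the past and $g_t$, the noise $\xi_t$ has mean zero.
- Distinct coordinates of $\xi_t$ are uncorrelated.
- All moments are finite.

The *budget* of a network is its total signal-to-noise ratio,

$$
T=\sum_{t=2}^kS_t,\qquad S_t=\sum_{i=1}^H\frac{(\mathbb E\,r_{t,i})^2}{\mathbb E\,\xi_{t,i}^2},
$$

with $0/0=0$. We speak of *shot noise* when the conditional variance of $\xi_{t,i}$ equals $r_{t,i}$. The main example is $h_{t,i}\sim\mathrm{Poisson}(r_{t,i})$, where $T$ is the expected number of spikes.

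Call a function of $(g_1,\dots,g_k)$ *extraneous* if it is a sum of functions that each ignore at least one token. Such a function is uncorrelated with $x_{\gamma_k}$, because $\gamma_k$ is uniform given all tokens but one. A deterministic error in gain already shows why correction is difficult.

**Lemma 3.2.** *Let $f_k^\eta$ be the output when $\xi_t=\eta r_t$ for all $t$. Then $f_k^\eta-(1+\eta)^{k-1}f_k^0$ is extraneous.*

*Proof.* Expanding the square writes $r_t$ as $B(g_t)h_{t-1}$, for a matrix $B(g_t)$, plus a function of $h_{t-1}$ and a function of $g_t$. By induction, $h_k-(1+\eta)^{k-1}B(g_k)\cdots B(g_2)h_1$ is extraneous. ∎

Any signal that passes through a nonlinear function of the state thus misses the token that arrives during that step.

## 4 Optimal Composition under Noise

All results in this section are proved in Appendix B.

### 4.1 Linear Decodability

Define a symmetric operator $R_t$ on $\mathcal V$ by

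$$
\langle\phi,R_t\phi\rangle=\max_y\big\{2\,\mathbb E[y\,\phi(\gamma_t)]-\mathbb E\,y^2\big\},\tag{1}
$$

where $y$ ranges over affine functions of $h_t$. This is the variance of $\phi(\gamma_t)$ explained by linear regression on $h_t$, so $0\preceq R_t\preceq I$. Let $M_t=\mathbb E_u\,\tau_u^{-1}R_t\tau_u$ be its equivariant average. Summing over the output coordinates gives

$$
\mathcal L\ge\tfrac12\operatorname{tr}\big(\Pi(I-R_k)\big)=\tfrac12\operatorname{tr}\big(\Pi(I-M_k)\big).\tag{2}
$$

The *retained fraction* $q_j$ of mode $j$ is the average of $\langle\phi,M_k\phi\rangle$ over an orthonormal basis of $V_j$.

We will show that $M_t$ never increases, and that keeping its decrease small uses up budget. Let $D$ be the operator acting as $d_j$ on $V_j$.

**Proposition 4.1.** *Let $k\ge10$. For every quadratic RNN with budget at most $T$, there is a symmetric equivariant operator $N\succ I$ such that*

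$$
M_k\preceq N^{-1},\qquad \operatorname{tr}\big(D(\log N)^{-1}\big)\le\frac{T}{(k-3\sqrt k)^2}+\frac{\Delta}{\sqrt k}.
$$

*This holds at every width, even if the weights depend on $t$.*

### 4.2 The Optimal Loss and the Order of Forgetting

For $\beta\ge0$, define

$$
\Lambda(\beta)=\frac12\min_{\beta_j\ge0,\ \sum_j\beta_j\le\beta}\ \sum_jP_j\Big(1-e^{-d_j^2/\beta_j}\Big),
$$

where $e^{-d^2/0}=0$. This function is continuous and nonincreasing. Its initial value $\Lambda(0)=\|x\|^2/2$ is the loss of the zero predictor.

**Theorem 4.2.** *Let $k\ge10$.*

1. *Every quadratic RNN with budget at most $T$ satisfies*
$$
\mathcal L\ge\Lambda\left(\frac{T}{(k-3\sqrt k)^2}+\frac{\Delta}{\sqrt k}\right).
$$
2. *Under any shot noise, there is a quadratic RNN without biases, of width at most $2\Delta$ and budget at most $T$, with $\mathcal L\le\Lambda(T/k^2)$.*

*Hence, under shot noise, the optimal loss converges to $\Lambda(\beta)$ as $k\to\infty$ with $T/k^2\to\beta$.*

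In particular, a budget of $o(k^2)$ gives a vanishing advantage over predicting zero. The network in part 2 reads from its neurons only the products of state and input. Asymptotically, nonlinear feedback, additional width and neurons that mix irreps do not even improve the constant.

Charging for spikes separates the modes and shows what every optimal network must keep.

**Theorem 4.3.** *Fix a shot noise and $\mu>0$ such that $s_j^2/d_j\ne2e\mu|G|$ for all $j$. For each $k$, take a quadratic RNN minimizing $\mathcal L+\mu T/k^2$ to within $o(1)$. Then, as $k\to\infty$,*

$$
q_j\longrightarrow\begin{cases}0&\text{if }s_j^2/d_j<2e\mu|G|,\\ e^{-\nu_j}&\text{if }s_j^2/d_j>2e\mu|G|,\end{cases}
$$

*where $\nu_j\in(0,1)$ solves $\nu^2e^{-\nu}=2\mu|G|d_j/s_j^2$.*

As the price $\mu$ rises, the retained fraction of a mode declines to $1/e$ and then jumps to zero. Within an irrep, the singular directions are dropped separately, from weakest to strongest. The irrep survives as long as

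$$
\frac{\|\widehat x[\rho]\|_{\rm op}^2}{C_\rho n_\rho}>2e\mu|G|.\tag{3}
$$

Marchetti et al. (2026, Theorem 4.1) predict that two-layer networks acquire irreps in decreasing order of

$$
\frac{\|\widehat x[\rho]\|_{\rm op}^{k+1}}{(C_\rho n_\rho)^{(k-1)/2}} .
$$

Raised to the power $2/(k-1)$, this score converges to the left side of (3). Apart from ties, the order of forgetting is therefore the reverse of their order of learning for all large $k$.

### 4.3 Limits of Width and Depth

Some noise, such as rescaled dropout, is proportional to the activity. The budget can then be raised only by adding neurons.

**Corollary 4.4.** *Suppose that $\mathbb E\,\xi_{t,i}^2\ge\epsilon^2(\mathbb E\,r_{t,i})^2$ for all $t,i$, and that $k\ge100$. If $q_j\ge1/2$ for every mode, then*

$$
H\ge\frac{\epsilon^2k}{2}\sum_{\rho\ne\rho_{\rm triv}}C_\rho n_\rho^3 .
$$

Without noise, applying the algorithm of Strassen (1969) in each irrep gives width $O(\sum_\rho n_\rho^{\log_27})$. Noise forces both the factor $k$ and the cubic dependence on $n_\rho$.

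Marchetti et al. (2026) also compose $k=2^L$ elements in parallel, using $L$ quadratic hidden layers. This architecture needs order $k^2$ spikes as well.

**Proposition 4.5.** *Let $k=2^L\ge2$. Consider a feedforward network on $(x_{g_1},\dots,x_{g_k})$ with $L$ hidden layers and an affine readout. Suppose that, given the preceding layer, the neurons are independent Poisson variables whose rates are squares of affine functions of that layer. If the first hidden layer emits $T_1$ spikes in expectation, then*

$$
\mathcal L\ge\frac{\|x\|^2}{2}\cdot\frac{k^2}{k^2+4T_1}.
$$

## 5 Benefits of a Pause: Restoring Error Correction

Section 4 raises a further question: how little must change before errors can be corrected? In this section the inputs are one-hot vectors $\mathbf e_g$, with tokens in a nonempty alphabet $\Sigma\subseteq G$. The target is still encoded by $x$, and perturbations may be adversarial. Proofs are in Appendix C.

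**Definition 5.1.** A network is *self-correcting on $\Sigma$ with latency $\ell$* if there are $K,\epsilon_0>0$ with the following property. For every $\epsilon\in[0,\epsilon_0]$, every token sequence in $\Sigma$, and all perturbations with $\|\xi_t\|_\infty\le\epsilon$,

$$
\|r_t\|_\infty\le K\quad\text{and}\quad\|f_t-x_{\gamma_{t-\ell}}\|\le K\epsilon\qquad\text{for all }t\ge2 .
$$

### 5.1 One Extra Step or One Extra Degree Suffices

**Theorem 5.2.** *For every nontrivial finite group $G$, there are:*

1. *a quadratic RNN of width $O(\Delta)$ that is self-correcting on $G$ with latency $1$;*
2. *an RNN with $\sigma(z)=z^3$ that is self-correcting on $G$ with latency $0$.*

For a direct comparison with Section 4, take the centered one-hot encoding and the shot noise $\xi_{t,i}=\pm\sqrt{r_{t,i}}$ with independent fair signs. Multiply the rates of the first network by a large constant $A$, and divide its outgoing weights by $A$. In the original units, the perturbations are then at most $\sqrt{K/A}$. The loss is $O(1/A)$ at every length, with budget $O(Ak)$.

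Appending one arbitrary token before reading the answer thus lowers the budget needed for a fixed small loss from $\Theta(k^2)$ to $O(k)$.

### 5.2 Slow Inputs Can Be Corrected Without a Pause

On a smaller alphabet, a signal that misses one token may still approximate the product. To measure this, set

$$
\omega_m(\rho,\Sigma)=\inf_{U}\ \max_{w\in\Sigma^m}\|\rho(w_1\cdots w_m)-U(w)\|_{\rm op},
$$

where $U$ ranges over extraneous matrix-valued functions on $\Sigma^m$. Taking $U=0$ gives $\omega_m\le1$.

**Theorem 5.3.** *A quadratic RNN that is self-correcting on $\Sigma$ with latency $0$ exists if and only if every $\rho$ with $\widehat x[\rho]\ne0$ has $\omega_m(\rho,\Sigma)<1$ for some $m\ge1$.*

*The condition on $\rho$ fails if $0\in\operatorname{conv}\rho(\Sigma)$. For one-dimensional $\rho$, this is the only way it can fail.*

The condition always fails for $\Sigma=G$ and $x\ne0$. For a positive example, let $G=\mathbb Z/p\mathbb Z$ and $\Sigma=\{-v,\dots,v\}$, and let $x$ have frequencies $\pm1,\dots,\pm n$ with $n\le p/2$. Immediate correction is possible exactly when $4nv<p$, that is, when the highest frequency moves by less than a quarter turn per step.

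## 6 Discussion

A quadratic RNN that must answer immediately needs its one multiplication per step to absorb the new token. We determined the loss this causes, the modes that survive, and the alphabets on which correction remains possible. One consequence is that the Fourier construction, with suitable gains, makes asymptotically optimal use of spikes.

**Limitations.** The lower bounds concern quadratic activations, affine readouts and uncorrelated noise. The loss formula is asymptotic in $k$ for fixed $G$ and $x$. The correcting networks tolerate bounded perturbations, and we make no mean-square claim for them under Poisson noise. Our results describe optimal networks and do not show that training finds them.

**From characters to higher-dimensional irreps.** For Abelian groups, Theorem 5.3 is decided at $m=1$. We do not know how large $m$ must be in general. A bound would give a finite test for the non-Abelian navigation groups studied by Kunin et al. (2026).

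## A Background on Modes and Matrices

**The spectrum of $\Pi$.** The function $u\mapsto\sum_g\phi(g)x[gu]$ has Fourier coefficients $\widehat x[\rho]\widehat\phi[\rho]^\dagger$. Plancherel's theorem gives

$$
\langle\phi,\Pi\phi\rangle=\frac1{|G|^3}\sum_\rho n_\rho\big\|\widehat x[\rho]\widehat\phi[\rho]^\dagger\big\|_F^2,\qquad
\langle\phi,\phi\rangle=\frac1{|G|^2}\sum_\rho n_\rho\big\|\widehat\phi[\rho]\big\|_F^2 .
$$

So the eigenvalues of $\Pi$ are the numbers $s^2/|G|$, where $s$ is a singular value of some nontrivial Fourier block $\widehat x[\rho]$. The real irreducible representation associated with $\rho$ has dimension $C_\rho n_\rho$.

The linear functions of $x_g$ form the range of $\Pi$. By our invertibility assumption, this range contains all real matrix coefficients of every mode with $P_j>0$.

**Equivariant operators.** An equivariant operator preserves each isotypic component, so it commutes with $D$. If it is symmetric, its eigenspaces are invariant. On a component of irreducible dimension $d$, its eigenvalues therefore come in blocks of size $d$.

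For a unit vector $\phi\in V_j$, the average over $g$ of the projector onto $\tau_g\phi$ is symmetric and equivariant on $V_j$, with trace one. It equals $I/d_j$. Hence

$$
\mathbb E_g\langle\psi,\tau_g\phi\rangle^2=1/d_j\qquad\text{for unit }\phi,\psi\in V_j.\tag{4}
$$

**Matrix inequalities.** We use three standard facts (Bhatia, 1997). Here $\lambda(X)$ lists eigenvalues in decreasing order.

- **(F1)** Inversion reverses the order of positive definite matrices and is operator convex. In particular, $\big(\sum_{i=1}^nQ_i^{-1}\big)^{-1}\preceq n^{-2}\sum_iQ_i$.
- **(F2)** For $X,Y\succ0$, the vector $\log\lambda(X^{1/2}YX^{1/2})$ is majorized by $\log\lambda(X)+\log\lambda(Y)$. This is Horn's product inequality.
- **(F3)** For symmetric $X,Y$, we have $\operatorname{tr}(XY)\le\sum_i\lambda_i(X)\lambda_i(Y)$.

## B Proofs for Section 4

### B.1 One Step of the Recurrence

Fix $t\ge2$ and write $v_i=\mathbb E\,\xi_{t,i}^2$. Since the budget is finite, a neuron with $v_i=0$ is identically zero at this step, and we omit it.

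Write the pre-activation of neuron $i$ as $m_i+a_i+b_i(g_t)$. Here $m_i$ is a constant, $a_i$ is a mean-zero affine function of $h_{t-1}$, and $b_i\in\mathcal V$. By independence, $\mathbb E\,r_{t,i}=m_i^2+\mathbb E\,a_i^2+\langle b_i,b_i\rangle$, so

$$
4\,\mathbb E[a_i^2]\,\langle b_i,b_i\rangle\le(\mathbb E\,r_{t,i})^2.\tag{5}
$$

Define $c_i\in\mathcal V$ and a symmetric equivariant operator $J_t\succeq0$ by

$$
\langle c_i,\phi\rangle=2\,\mathbb E[a_ib_i(g_t)\phi(\gamma_t)],\qquad
\langle\phi,J_t\phi\rangle=\mathbb E_u\sum_i\frac{\langle c_i,\tau_u\phi\rangle^2}{v_i}.
$$

**Lemma B.1.** *We have $R_t\preceq M_{t-1}$. Moreover, whenever $\phi=\phi_1+\phi_2$ in $\mathcal V$,*

$$
\langle\phi,M_t\phi\rangle\le\langle\phi_1,M_{t-1}\phi_1\rangle+\langle\phi_2,J_t\phi_2\rangle .
$$

*Proof.* Let $y=\ell_0+\sum_i\ell_ih_{t,i}$. Expanding the squares gives

$$
y=y^{(+)}+y^{(\times)}+\sum_i\ell_i\xi_{t,i},\qquad y^{(\times)}=2\sum_i\ell_ia_ib_i(g_t),
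$$

where $y^{(+)}$ is a function of the past plus a function of $g_t$.

The term $y^{(\times)}$ has mean zero given the past, and also given $g_t$. The noise has mean zero given both. The three terms are therefore orthogonal, and

$$
\mathbb E\,y^2\ge\mathbb E\,(y^{(\times)})^2+\sum_i\ell_i^2v_i .
$$

The variable $\phi(\gamma_t)$ also has mean zero given the past, and given $g_t$. It is thus orthogonal to $y^{(+)}$, as well as to the noise. Consequently,

$$
2\,\mathbb E[y\phi(\gamma_t)]-\mathbb E\,y^2\le
\Big(2\,\mathbb E[y^{(\times)}\phi_1(\gamma_t)]-\mathbb E\,(y^{(\times)})^2\Big)
+\sum_i\Big(2\ell_i\langle c_i,\phi_2\rangle-\ell_i^2v_i\Big).
$$

Condition on $g_t=u$. This leaves the law of the past unchanged, makes $y^{(\times)}$ affine in $h_{t-1}$, and gives $\phi_1(\gamma_t)=(\tau_u\phi_1)(\gamma_{t-1})$. By (1), the first bracket is at most $\langle\phi_1,M_{t-1}\phi_1\rangle$. Completing the square in each remaining term, we obtain

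$$
\langle\phi,R_t\phi\rangle\le\langle\phi_1,M_{t-1}\phi_1\rangle+\sum_i\frac{\langle c_i,\phi_2\rangle^2}{v_i}.
$$

Taking $\phi_2=0$ proves the first claim. For the second, apply the inequality to $\tau_u\phi_1$ and $\tau_u\phi_2$, and average over $u$. ∎

**Lemma B.2.** *If $X\succ0$ is symmetric and equivariant, and $R_{t-1}\preceq X^{-1}$, then $\operatorname{tr}(DXJ_t)\le S_t$.*

*Proof.* Define $\alpha_i\in\mathcal V$ by $\langle\alpha_i,\phi\rangle=\mathbb E[a_i\phi(\gamma_{t-1})]$. Testing (1) on multiples of $a_i$ gives

$$
\langle\alpha_i,\phi\rangle^2\le\mathbb E[a_i^2]\,\langle\phi,X^{-1}\phi\rangle .
$$

With $\phi=X\alpha_i$, this yields $\langle\alpha_i,X\alpha_i\rangle\le\mathbb E\,a_i^2$.

Conditioning on $g_t$ shows that $c_i=2B_i\alpha_i$, where $B_i=\mathbb E_g\,b_i(g)\tau_g^{-1}$. The operator $B_i$ preserves each mode and commutes with every equivariant operator. By (4) and Cauchy–Schwarz, its squared operator norm on $V_j$ is at most $\langle b_i,b_i\rangle/d_j$. Therefore

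$$
\langle c_i,DXc_i\rangle
=4\big\langle B_iX^{1/2}\alpha_i,\,DB_iX^{1/2}\alpha_i\big\rangle
\le4\langle b_i,b_i\rangle\langle\alpha_i,X\alpha_i\rangle
\le(\mathbb E\,r_{t,i})^2,
$$

using (5). Since $DX$ is equivariant, $\operatorname{tr}(DXJ_t)=\sum_i\langle c_i,DXc_i\rangle/v_i\le S_t$. ∎

### B.2 Proof of Proposition 4.1

Fix $\delta>0$. Define an increasing sequence of positive definite equivariant operators by $N_0=N_1=I$ and

$$
Q_t=J_t+\delta N_{t-2}^{-1},\qquad N_t=N_{t-1}+Q_t^{-1}\qquad(t\ge2).
$$

We first show by induction that $M_t\preceq N_t^{-1}$, which is clear for $t=1$. Given $\phi$, put $\psi=N_t^{-1}\phi$. Apply Lemma B.1 with $\phi_1=N_{t-1}\psi$ and $\phi_2=Q_t^{-1}\psi$ to get

$$
\langle\phi,M_t\phi\rangle\le\langle\psi,N_{t-1}\psi\rangle+\langle\psi,Q_t^{-1}\psi\rangle=\langle\phi,N_t^{-1}\phi\rangle .
$$

It follows that $R_{t-1}\preceq N_{t-2}^{-1}$ for all $t\ge2$. For $t\ge3$ this uses $R_{t-1}\preceq M_{t-2}$, and for $t=2$ it says $R_1\preceq I$. Since $\operatorname{tr}D=\Delta$, Lemma B.2 gives

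$$
\operatorname{tr}(DN_{t-2}Q_t)\le S_t+\delta\Delta.\tag{6}
$$

To handle the lag in (6), we group the steps into blocks. Let $m=\lfloor\sqrt k\rfloor$. For $l=1,\dots,m$, define $A_l$ by

$$
N_{lm}=N_{(l-1)m}^{1/2}(I+A_l)N_{(l-1)m}^{1/2},
$$

and let $\mathcal B_l=\{(l-1)m+2,\dots,lm\}$. Since $N_{lm}-N_{(l-1)m}\succeq\sum_{t\in\mathcal B_l}Q_t^{-1}$, we have $A_l\succ0$. Also, $N_{(l-1)m}\preceq N_{t-2}$ for $t\in\mathcal B_l$. By (F1) and (6),

$$
\operatorname{tr}(DA_l^{-1})
\le\frac1{(m-1)^2}\sum_{t\in\mathcal B_l}\operatorname{tr}(DN_{(l-1)m}Q_t)
\le\frac1{(m-1)^2}\sum_{t\in\mathcal B_l}(S_t+\delta\Delta).\tag{7}
$$

Set $N=N_{m^2}$. Then $N\succ I$ and $M_k\preceq N_k^{-1}\preceq N^{-1}$.

Now restrict to one isotypic component, where $D$ is scalar. By repeated use of (F2), $\log\lambda(N)$ is majorized by $\sum_l\log\lambda(I+A_l)$. Convexity of $1/z$, used twice, gives

$$
\sum_i\frac1{\log\lambda_i(N)}
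\le\sum_i\frac1{\sum_l\log(1+\lambda_i(A_l))}
\le\frac1{m^2}\sum_{i,l}\frac1{\log(1+\lambda_i(A_l))}.
$$

Apply $1/\log(1+a)\le1/a+1/2$, multiply by the value of $D$, and sum over the components. With (7), this yields

$$
\operatorname{tr}\big(D(\log N)^{-1}\big)\le\frac{T+k\delta\Delta}{m^2(m-1)^2}+\frac{\Delta}{2m}.
$$

Finally, $m(m-1)\ge k-3\sqrt k>0$ and $2m>\sqrt k$. Taking $\delta$ small enough proves the proposition. ∎

### B.3 Proof of Theorem 4.2

**Lower bound.** Take $N$ from Proposition 4.1 and apply (F3) on each isotypic component. This matches the eigenvalue blocks of $N$ with the modes. Writing $e^{\nu_j}$ for the eigenvalue matched with $V_j$, we have

$$
\operatorname{tr}(\Pi M_k)\le\operatorname{tr}(\Pi N^{-1})\le\sum_jP_je^{-\nu_j}.
$$

The numbers $\beta_j=d_j^2/\nu_j$ sum to $\operatorname{tr}(D(\log N)^{-1})$. The bound now follows from (2).

**Construction.** Let $(\beta_j)$ attain $\Lambda(T/k^2)$. We build one module for each $j$ with $P_j,\beta_j>0$.

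Write $d=d_j$, and list an orthonormal basis of $V_j$ in a row vector $\Phi(g)$. Then $\Phi(gu)=\Phi(g)\pi(u)$ for an orthogonal representation $\pi$. By Appendix A, the entries of $\Phi(g)$ and $\pi(g)$ are linear in $x_g$. Put

$$
A=\frac{k\beta_j}{4d^2},\qquad\theta=\Big(1+\frac1{4A}\Big)^{-1/2}.
$$

The module has $2d^2$ neurons, indexed by $a,b\in\{1,\dots,d\}$ and a sign. Their rates, and a row vector $z_t\in\mathbb R^d$ read linearly from them, are

$$
r^\pm_{t,ab}=A\big(z_{t-1,a}\pm\sqrt d\,\pi_{ab}(g_t)\big)^2,\qquad
z_{t,b}=\frac{\theta}{4A\sqrt d}\sum_a\big(h^+_{t,ab}-h^-_{t,ab}\big).
$$

Choose $h_1$, linear in $x_{g_1}$, so that $z_1=\Phi(g_1)$. Then $z_t=\theta(z_{t-1}\pi(g_t)+\zeta_t)$, where $\zeta_t$ is conditionally centered noise.

Suppose that $\mathbb E\|z_{t-1}\|^2=d$, as holds for $t=2$. The expected total rate is then $4Ad^2=k\beta_j$. Under shot noise,

$$
\mathbb E\|\zeta_t\|^2=\frac{4Ad^2}{16A^2d}=\frac d{4A},
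$$

so $\mathbb E\|z_t\|^2=d$ again. The module therefore has budget $(k-1)k\beta_j\le k^2\beta_j$.

Given the tokens, $z_k$ has mean $\theta^{k-1}\Phi(\gamma_k)$. Hence

$$
\mathbb E\big\|\theta^{k-1}z_k-\Phi(\gamma_k)\big\|^2=d\big(1-\theta^{2(k-1)}\big)\le d\big(1-e^{-d^2/\beta_j}\big).
$$

Expand $x_g=\sum_{j,a}\Phi_{j,a}(g)\,w_{j,a}$. The Gram matrix of the vectors $w_{j,a}$ is the matrix of $\Pi$ in the chosen basis. They are thus orthogonal, with squared norms $P_j/d_j$. Read out by replacing $\Phi_j(\gamma_k)$ with the module's estimate $\theta^{k-1}z_k$, or with zero if the module is absent. The loss is at most $\Lambda(T/k^2)$. ∎

### B.4 Proof of Theorem 4.3

Let $\kappa(z)=1/\log(1/z)$ on $(0,1)$, with $\kappa(0)=0$. For symmetric equivariant $X$ with $0\preceq X\prec I$, put

$$
\mathcal J(X)=\tfrac12\operatorname{tr}\big(\Pi(I-X)\big)+\mu\operatorname{tr}\big(D\kappa(X)\big).
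$$

This function is continuous and has compact sublevel sets, so it has a minimizer $X$.

The commutator $Y=\Pi X-X\Pi$ is antisymmetric and equivariant. Replacing $X$ by $e^{sY}Xe^{-sY}$ leaves the second term of $\mathcal J$ unchanged. The first term has derivative $-\frac12\|Y\|_F^2$ at $s=0$, so $Y=0$.

Split the joint eigenspaces of $X$ and $\Pi$ into irreducible subspaces. On one of dimension $d$ and power $P$, the eigenvalue $z$ of $X$ must minimize

$$
\tfrac12P(1-z)+\mu d^2\kappa(z).
$$

If $P=0$, then $z=0$. Otherwise, put $c=2\mu d^2/P$. The value $z=e^{-\nu}$ beats $z=0$ exactly when $\nu e^{-\nu}>c$. If $c>1/e$, the unique minimizer is therefore $z=0$. If $c<1/e$, a minimizer satisfies both $\nu e^{-\nu}>c$ and the stationarity equation $\nu^2e^{-\nu}=c$. Together these force $\nu<1$, which determines $\nu$.

So $\mathcal J$ has a unique minimizer $X_*$, and it acts on $V_j$ by the limit stated in the theorem.

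By Theorem 4.2(2), the optimal value of $\mathcal L+\mu T/k^2$ is at most $\mathcal J(X_*)$. In particular, $T/k^2$ is bounded along the given networks. Let $X_k=N^{-1}$ be supplied by Proposition 4.1. By (2),

$$
\mathcal J(X_*)+o(1)\ge\mathcal L+\frac{\mu T}{k^2}\ge\mathcal J(X_k)+\tfrac12\operatorname{tr}\big(\Pi(X_k-M_k)\big)-o(1).
$$

Since $0\preceq M_k\preceq X_k$, we conclude that $X_k\to X_*$ and $\operatorname{tr}(\Pi(X_k-M_k))\to0$. This gives the limit of $q_j$ when $P_j>0$. When $P_j=0$, it follows from $M_k\preceq X_k$. ∎

### B.5 Proof of Corollary 4.4

For $\nu>0$ we have $1/\nu\ge e\cdot e^{-\nu}$. Thus

$$
\operatorname{tr}\big(D(\log N)^{-1}\big)\ge e\operatorname{tr}(DM_k)=e\sum_jd_j^2q_j\ge e\Delta/2 .
$$

For $k\ge100$, Proposition 4.1 gives

$$
T\ge(0.7k)^2(e/2-0.1)\Delta\ge k^2\Delta/2 .
$$

The assumption on the noise gives $\epsilon^2T\le kH$. ∎

### B.6 Proof of Proposition 4.5

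We use a Cramér–Rao argument for the overall gain of the first hidden layer. If $T_1=0$, the output $f$ is independent of the tokens and the claim is clear. Assume $T_1>0$.

The mean of a polynomial of degree $n$ in independent Poisson variables is a polynomial of degree at most $n$ in their rates. Work backward through the layers. Given the rates $r$ of the first hidden layer, the mean of $f$ is then a polynomial $\Psi(r)$ of degree at most $2^{L-1}=k/2$. Write $\Psi_n$ for its homogeneous parts. For $n<k/2$, the function $\Psi_n(r)$ has degree less than $k$ in the inputs, so it is extraneous.

Let $Z=\sum_i(h_i-r_i)$, summed over the first hidden layer. Given the tokens, $Z$ has mean zero, and $\mathbb E\,Z^2=T_1$. Differentiating the Poisson probabilities gives

$$
\mathbb E[Zf\mid g_1,\dots,g_k]=\sum_ir_i\,\partial_i\Psi(r)=\sum_nn\Psi_n(r).
$$

Define $c$ by $\mathbb E[f\cdot x_{\gamma_k}]=c\|x\|^2$. Only $\Psi_{k/2}$ correlates with the target, so $\mathbb E[Zf\cdot x_{\gamma_k}]=\frac k2c\|x\|^2$.

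The random vectors $x_{\gamma_k}$ and $Zx_{\gamma_k}$ are orthogonal in $L^2$, with squared norms $\|x\|^2$ and $T_1\|x\|^2$. Bessel's inequality for $f-x_{\gamma_k}$ gives

$$
\frac{2\mathcal L}{\|x\|^2}\ge(1-c)^2+\frac{c^2k^2}{4T_1}\ge\frac{k^2}{k^2+4T_1}.\qquad∎
$$

## C Proofs for Section 5

**Registers.** The $n$th powers of affine forms span the polynomials of degree at most $n$. Any polynomial update $z_t=F(z_{t-1},\mathbf e_{g_t})$ of degree at most $n$ is therefore realized by an RNN with activation $z^n$, with $z_t$ a linear function of $h_t$. Adding one silent neuron per coordinate lets us choose $z_1$ freely. We describe networks by such *registers* $z_t$. Perturbing the neurons by at most $\epsilon$ adds $O(\epsilon)$ to each register update.

To initialize, extend the input to times $t\le0$ by a fixed token of $\Sigma$. Extend $\gamma_t$ by the rules $\gamma_0=1$ and $\gamma_t=\gamma_{t-1}g_t$. At times $t\le1$, every register holds its intended value.

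### C.1 Proof of Theorem 5.2

Let $*$ be the bilinear product with $\mathbf e_g*\mathbf e_{g'}=\mathbf e_{gg'}$, and let $\odot$ be the coordinatewise product. Use the registers

$$
\begin{aligned}
u_t&=\mathbf e_{g_t},&u'_t&=u_{t-1}*\mathbf e_{g_t},&u''_t&=u'_{t-1}*\mathbf e_{g_t},\\
a_t&=c_{t-1}*u''_{t-1},&a'_t&=a_{t-1},&a''_t&=a_{t-1}\odot a_{t-1},
\end{aligned}
$$

$$
c_t=3a''_{t-1}-2a'_{t-1}\odot a''_{t-1}.
$$

All updates have degree at most two. Without perturbations, $u_t,u'_t,u''_t$ encode the products of the last one, two and three tokens, and

$$
a_t=\mathbf e_{\gamma_{t-1}},\qquad a'_t=a''_t=\mathbf e_{\gamma_{t-2}},\qquad c_t=\mathbf e_{\gamma_{t-3}} .
$$

The registers $u,u',u''$ have no feedback, so their errors are $O(\epsilon)$. Let $\delta_t$ be the maximum coordinate error in $a_t$, and take $\epsilon\le1$. If $\delta_{t-3}\le1$, then $c_{t-1}$ is obtained, up to $O(\epsilon)$, by applying $3z^2-2z^3$ to the coordinates of $a_{t-3}$. This polynomial fixes $0$ and $1$ and has zero derivative at both.

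Hence there is $K_0\ge1$ such that $\delta_t\le K_0\epsilon$ for $t\le3$, and

$$
\delta_t\le K_0(\delta_{t-3}^2+\epsilon)\qquad\text{for }t\ge4\text{ with }\delta_{t-3}\le1 .
$$

If $4K_0^2\epsilon\le1$, induction gives $\delta_t\le2K_0\epsilon$ for all $t$. Every register then has error $O(\epsilon)$, the rates are bounded, and $x_{\gamma_{t-1}}$ is read linearly from $a_t$.

On the mode $V_j$, the product $*$ is a matrix–vector product in dimension $d_j$. Including the constant component, it takes $\Delta+1$ multiplications, each a difference of two squares. The other updates take $O(|G|)$ neurons, and $|G|\le\Delta+1$. This proves part 1.

For part 2, add a register with the cubic update $c_{t-1}*u''_{t-1}*\mathbf e_{g_t}$. Its value is $\mathbf e_{\gamma_t}+O(\epsilon)$. ∎

### C.2 Proof of Theorem 5.3

**Necessity.** Take $\eta=\epsilon_0/K$. By induction on $t$, the perturbations $\xi_t=\eta r_t$ have size at most $\epsilon_0$. The outputs $f_k^\eta$ are therefore bounded, uniformly in $k$ and the tokens. Also, $f_k^0=x_{\gamma_k}$.

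The proof of Lemma 3.2 applies to any input encoding and alphabet. It shows that

$$
x_{\gamma_k}-(1+\eta)^{-(k-1)}f_k^\eta
$$

is extraneous on $\Sigma^k$. If $\widehat x[\rho]\ne0$, then $\rho(g)$ is a linear function of $x_g$. Applying that linear map gives $\omega_k(\rho,\Sigma)\to0$.

**Sufficiency.** By Fourier inversion, it suffices to track $\rho(\gamma_t)$ for each $\rho$ with $\widehat x[\rho]\ne0$. By hypothesis, there is $\omega<1$ such that, on $\Sigma^m$,

$$
\rho(w_1\cdots w_m)=E(w)+\sum_{i=1}^mU_i(w),\qquad\|E(w)\|_{\rm op}\le\omega,
$$

where $U_i$ ignores $w_i$. Write $w^{(t)}=(g_{t-m+1},\dots,g_t)$. We will implement

$$
Z_t=Z_{t-m}E(w^{(t)})+\sum_{i=1}^m\rho(\gamma_{t-m})U_i(w^{(t)})+O(\epsilon),\tag{8}
$$

with $Z_t=\rho(\gamma_t)$ for $t\le1$. Complex entries are stored as real and imaginary parts. Given (8), the error $\delta_t=\|Z_t-\rho(\gamma_t)\|_{\rm op}$ satisfies $\delta_t\le\omega\delta_{t-m}+O(\epsilon)$. It is therefore $O(\epsilon)$ uniformly in $t$.

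For any linear function $y$ of the registers, put $y^{[0]}=y$ and introduce registers $y_t^{[l]}=y_{t-1}^{[l-1]}\otimes\mathbf e_{g_t}$. These updates are quadratic. Tensoring with a one-hot vector is an isometry, so for fixed $l$,

$$
y_t^{[l]}=y_{t-l}\otimes\mathbf e_{g_{t-l+1}}\otimes\cdots\otimes\mathbf e_{g_t}+O(\epsilon).
$$

Starting from a constant register, this gives a register $o_t$ holding the one-hot code of the last $m+3$ tokens, up to $O(\epsilon)$.

Run the network of Appendix C.1 alongside, and add the register $y_t=c_{t-1}\otimes o_{t-1}$. Up to $O(\epsilon)$, it holds the one-hot code of

$$
(\gamma_{t-4},\,g_{t-m-3},\dots,g_{t-1}).
$$

These data determine $\gamma_{t-i}$ for $1\le i\le m$. The intended value of $y_t^{[m-i]}$ thus determines $\gamma_{t-m}$ and every entry of $w^{(t)}$ except the $i$th. Any function of a one-hot vector is linear. Hence $\rho(\gamma_{t-m})U_i(w^{(t)})$ is a linear function of $y_t^{[m-i]}$, up to $O(\epsilon)$.

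Likewise, $Z_{t-m}E(w^{(t)})$ is a linear function of $Z_t^{[m]}$, up to $O(\epsilon)$. Define $Z_t$ as the sum of these $m+1$ linear functions. This gives (8). All registers stay bounded, and so do the rates.

**The convex hull.** Suppose that $\sum_gp(g)\rho(g)=0$ for a probability distribution $p$ on $\Sigma$. Draw $w_1,\dots,w_m$ independently from $p$, and write $\rho(w)=\rho(w_1\cdots w_m)$. For extraneous $U$, averaging each summand over its ignored token gives $\mathbb E\operatorname{tr}(\rho(w)^\dagger U(w))=0$. Therefore

$$
n_\rho=\mathbb E\operatorname{tr}\big(\rho(w)^\dagger(\rho(w)-U(w))\big)\le n_\rho\max_w\|\rho(w)-U(w)\|_{\rm op},
$$

and $\omega_m=1$ for all $m$.

Conversely, let $n_\rho=1$ and $0\notin\operatorname{conv}\rho(\Sigma)$. There is $z\in\mathbb C$ with $\operatorname{Re}(\bar z\rho(g))>0$ for all $g\in\Sigma$. For small $s>0$, we then have $|\rho(g)-sz|<1$ on $\Sigma$. Constants are extraneous, so $\omega_1<1$. ∎
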